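# Inapproximability of Sparse Expansions in the Dirac-Fourier Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Mallat, and Avellaneda proved that finding an optimal $M$-term approximation is NP-hard when the dictionary is part of the input. We show that even a rough solution is NP-hard to find in one fixed dictionary, the union of the Dirac and Fourier bases of $\mathbf C^N$. Fix any constants $C\ge1$, $k\ge1$, and $\eta>0$. Unless P = NP, no polynomial time algorithm always finds an expansion with at most $CM$ terms whose error is at most $2^{N^k}$ times the optimal $M$-term error. This holds even when $M\le N^{1/2+\eta}$, and the exponent $1/2$ cannot be lowered.

The proof encodes graph colorings by signals that have many different sparse expansions, and it uses the uncertainty principle for groups of prime order to control all competing expansions. The construction also gives hardness when $M$ is proportional to $N$, with $M+N^{2/3}$ terms allowed in place of $CM$. In both results the hard dimensions $N$ are composite numbers chosen by the reduction, and the errors being compared are exponentially small.

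## 1 Introduction

A signal made of a few impulses and a few pure tones has a short description, provided that we can find the impulses and the tones. Given a dictionary $\{g_\gamma\}$ in $\mathbf C^N$, the best accuracy attainable with $M$ terms is

$$\sigma_M(f)=\min_{|I|\le M}\ \min_{\beta}\Big\|f-\sum_{\gamma\in I}\beta_\gamma g_\gamma\Big\| .$$

For an orthonormal basis this minimum is computed by sorting coefficients. For redundant dictionaries, Davis, Mallat, and Avellaneda [6] and Natarajan [20] proved that computing it is NP-hard. The authors of [6] point out that their theorem leaves the complexity of any particular dictionary undecided. It also leaves room for an algorithm that uses somewhat more than $M$ terms, which would be adequate for most purposes.

The second possibility has been studied extensively. Amaldi and Kann [3] and Foster, Karloff, and Thaler [14] ruled out almost polynomial factors in the number of terms, under quasi-polynomial time hardness assumptions for NP. Çivril [4] treated coherent dictionaries. Lin, Mirrokni, and Woodruff [18] related the necessary number of terms to the condition number, assuming a small-set expansion hypothesis. For the analogous decoding problem over finite fields, Song has obtained nearly linear factors; see [15]. In these results the reduction builds the dictionary. Decoding remains hard to approximate for certain fixed codes [13], but those codes are designed for the purpose. In signal processing the dictionary is prescribed, and only the signal varies.

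The basic prescribed example is the Dirac-Fourier dictionary, whose matching pursuits are analyzed in [6]. Exact expansions with fewer than about $0.9\sqrt N$ terms are recovered by linear programming [9] [12], and Dragotti and Lu [10] find all exact expansions with fewer than $\sqrt{2N}$ terms in polynomial time. For arbitrary signals and $M\le\sqrt N/3$, an orthogonal matching pursuit finds $M$ terms with error at most $\sqrt{1+6M}\,\sigma_M(f)$ [23]. We know of no published inapproximability result for this dictionary.

We prove that, unless P = NP, all guarantees of this kind fail once $M$ may be as large as $N^{1/2+\eta}$. They fail even if the algorithm may use any constant multiple of $M$ terms and may lose an exponential factor in the error. The results and their restrictions are stated in section 2. The main difficulty is that above $\sqrt N$ terms the dictionary has many linear dependencies, and an algorithm with terms to spare may exploit any of them. Our argument avoids classifying these dependencies. In section 3 we construct a finite family of signals, each with many sparse expansions, that have no common sparse support. In section 4 we attach these signals to a graph and regard every possible frequency support as a color. In section 5 we assemble the resulting constraints into one signal on a cyclic group. Section 6 treats finite precision and completes the proofs.

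## 2 Complexity of Approximation with a Fixed Dictionary

We view $\mathbf C^N$ as the space of functions on $\mathbf Z_N$, with the Euclidean norm. We write $[m]=\{1,\dots,m\}$.

**Definition 2.1** *The **Dirac-Fourier dictionary** consists of the $N$ Diracs $\delta_t$ and the $N$ exponentials $e_\omega(t)=e^{2\pi i\omega t/N}$. For $X,Y\subset\mathbf Z_N$ we set*

$$L(X,Y)=\operatorname{span}\{\delta_t:t\in X\}+\operatorname{span}\{e_\omega:\omega\in Y\}.$$

From now on $\sigma_M$ refers to this dictionary. We leave the exponentials unnormalized, since this does not affect their spans. The *spectrum* of a signal is the set of frequencies at which its Fourier coefficient is non-zero.

When $N$ is a product of pairwise coprime factors, the Chinese remainder theorem identifies $\mathbf Z_N$ with the product of the corresponding cyclic groups. The Diracs of $\mathbf Z_N$ are then exactly the tensor products of Diracs, and its exponentials are exactly the tensor products of exponentials. We use this identification freely.

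**Theorem 2.1** *Fix integers $C,k\ge1$ and a real number $\eta>0$. Given $N$, a signal $f\in\mathbf C^N$ with rational real and imaginary parts, a rational $\epsilon>0$, and an integer $M\le N^{1/2+\eta}$, it is NP-hard to distinguish between*

$$\sigma_M(f)<\epsilon\qquad\text{and}\qquad\sigma_{CM}(f)>2^{N^k}\epsilon .$$

**Corollary 2.1** *Fix $C,k,\eta$ as above. Unless P = NP, there is no polynomial time algorithm which, for all $N$, $f$, and $M\le N^{1/2+\eta}$, computes an expansion $\tilde f$ with at most $CM$ Diracs and exponentials such that*

$$\|f-\tilde f\|\le2^{N^k}\sigma_M(f).$$

Proof: Run the algorithm on the instances of theorem 2.1 with exponent $k+1$, for which we may assume $N\ge2$. Its error is less than $2^{N^k}\epsilon$ in the first case and greater than $4\cdot2^{N^k}\epsilon$ in the second. Evaluating this error to within $\epsilon$ separates the two cases.

□

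The bound of [23] quoted in the introduction shows that the exponent $1/2$ cannot be replaced by a smaller one. Theorem 2.1 of [6] concerns expansions whose length is proportional to $N$. Our construction gives its hardness assertion in that range as well, for this single dictionary and with an additive allowance of terms.

**Theorem 2.2** *Fix $0<\alpha_1<\alpha_2<1$ and an integer $k\ge1$. Given $N$, $f$, and $\epsilon$ as in theorem 2.1 and an integer $M$ with $\alpha_1N\le M\le\alpha_2N$, it is NP-hard to distinguish between*

$$\sigma_M(f)<\epsilon\qquad\text{and}\qquad\sigma_{M+N^{2/3}}(f)>2^{N^k}\epsilon .$$

Note: the reductions are deterministic, and all numbers they produce have a number of bits polynomial in $N$. The tolerance $\epsilon$ is exponentially small in a power of $N$. The dimension is a power of two times a product of distinct odd primes. The theorems make no assertion about algorithms restricted to other dimensions, or about algorithms that are allowed an additional error $\|f\|/N^{O(1)}$.

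## 3 Signals with Many Sparse Expansions

This section constructs the signals that will represent coloring constraints. For $u,v\in[4]^m$, one of the signals has a sparse expansion whose Diracs lie in a set determined by $u$ and whose frequencies lie in a set determined by $v$. The signal itself depends only on the set of positions at which $u$ and $v$ differ.

**Proposition 3.1** *For every $\theta\in(0,1)$ there exist an integer $m\ge1$, an odd integer $Q>1$, signals $w_J\in\mathbf C^Q$ for $J\subset[m]$, and sets $S_u,T_u\subset\mathbf Z_Q$ of size at most $\theta Q$ for $u\in[4]^m$, with the following properties.*

1. *If $J=\{i:u_i\ne v_i\}$, then $w_J\in L(S_u,T_v)$.*
2. *If $w_J\in L(X,Y)$ for every $J\subset[m]$, then $|X|+|Y|\ge Q$.*
3. *Each entry of each $w_J$ is a finite sum of $Q$-th roots of unity.*

We first obtain a small saving in one cyclic group and then amplify it with tensor products.

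### 3.1 Piecewise Exponentials

Let $q\ge192$ be a prime and let $d=\lceil q/16\rceil$. Partition $\mathbf Z_q$ into four sets $Z^1,\dots,Z^4$, each of size $\lfloor q/4\rfloor$ or $\lceil q/4\rceil$. Partition the frequencies $D=\{0,\dots,4d-1\}$ into four sets $D^1,\dots,D^4$ of size $d$, and put $\bar D^c=D\setminus D^c$. Then

$$\frac{15}{64}\,q\le|Z^c|\le4d,\qquad|\bar D^c|=3d\le\frac{13}{64}\,q. \tag{1}$$

Define two subspaces of $\mathbf C^q$ by

$$W^{=}=\operatorname{span}\{\mathbf 1_{Z^c}\,e_\omega:c\in[4],\ \omega\in\bar D^c\},\qquad W^{\ne}=\operatorname{span}\{\mathbf 1_{Z^c}\,e_\omega:c\in[4],\ \omega\in D^c\}. \tag{2}$$

**Lemma 3.1** *We have $W^=+W^{\ne}=\mathbf C^q$. For $u,v\in[4]$, the space $L(\mathbf Z_q\setminus Z^u,\bar D^v)$ contains $W^=$ if $u=v$, and it contains $W^{\ne}$ if $u\ne v$.*

Proof: Since $|Z^c|\le4d$, the Vandermonde determinant shows that the restrictions of $e_0,\dots,e_{4d-1}$ to $Z^c$ span all functions on $Z^c$. This proves the first assertion.

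For the second, take a generator $\mathbf 1_{Z^c}e_\omega$ of the space in question. If $c\ne u$, it is supported outside $Z^u$. If $c=u$, then $\omega\in\bar D^v$, because $\bar D^u=\bar D^v$ when $u=v$, and $D^u\subset\bar D^v$ when $u\ne v$. In that case the identity

$$\mathbf 1_{Z^u}\,e_\omega=e_\omega-\mathbf 1_{\mathbf Z_q\setminus Z^u}\,e_\omega$$

gives the required expansion.

□

### 3.2 Tensor Products

We expand a tensor product of sums and divide the terms into two groups according to the number of factors of each kind. This device is modeled on the polynomial method of Croot, Lev, and Pach [5] and on the proofs that Hadamard, Fourier, and Kronecker product matrices are not rigid [2] [11] [1].

Proof of proposition 3.1: Choose $m$ with $e^{-m/2048}\le\theta$. Choose distinct primes $q_1,\dots,q_m\ge192$ and set $Q=q_1\cdots q_m$. A subscript $i$ denotes the objects of section 3.1 for the prime $q_i$. Define

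$$S_u=\Big\{t:\ \#\{i:t_i\in Z_i^{u_i}\}<\tfrac{14}{64}m\Big\},\qquad T_u=\Big\{\omega:\ \#\{i:\omega_i\in\bar D_i^{u_i}\}\ge\tfrac{14}{64}m\Big\}.$$

The coordinates of a uniformly chosen element of $\mathbf Z_Q$ are independent. By (1) and Hoeffding's inequality, each of these sets has size at most $e^{-2m/64^2}Q\le\theta Q$.

For $J\subset[m]$, let $W_J$ be the tensor product whose $i$-th factor is $W_i^{\ne}$ for $i\in J$ and $W_i^=$ for $i\notin J$. Lemma 3.1 gives

$$\sum_{J\subset[m]}W_J=\mathbf C^Q. \tag{3}$$

Suppose that $J=\{i:u_i\ne v_i\}$. By the same lemma, $W_J$ is spanned by products $\bigotimes_i(x_i+y_i)$ in which $x_i$ vanishes on $Z_i^{u_i}$ and $y_i$ has spectrum in $\bar D_i^{v_i}$. Expand such a product, and consider the term that takes $y_i$ for $i\in I$ and $x_i$ for $i\notin I$.

Every point $t$ in the support of this term has $t_i\in Z_i^{u_i}$ for at most $|I|$ indices. Every frequency $\omega$ in its spectrum has $\omega_i\in\bar D_i^{v_i}$ for at least $|I|$ indices. The term is therefore supported in $S_u$ if $|I|<14m/64$, and it has spectrum in $T_v$ otherwise. Hence

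$$W_J\subset L(S_u,T_v). \tag{4}$$

It remains to replace each $W_J$ by a single signal. Let $g_{J,1},g_{J,2},\dots$ be the finitely many tensor products of generators (2) that span $W_J$. Their entries are zero or $Q$-th roots of unity. For a positive integer $\lambda$ put

$$w_J=\sum_j\lambda^jg_{J,j}.$$

Property 3 is clear, and property 1 follows from (4).

For each triple $(J,X,Y)$ with $W_J\not\subset L(X,Y)$, choose a linear functional that vanishes on $L(X,Y)$ but not on $W_J$. Its value at $w_J$ is a non-zero polynomial in $\lambda$. There are finitely many triples, so we can choose $\lambda$ to be a root of none of these polynomials. Then $w_J\in L(X,Y)$ implies $W_J\subset L(X,Y)$. If this holds for every $J$, (3) gives $L(X,Y)=\mathbf C^Q$, and property 2 follows by comparing dimensions.

□

These objects depend only on $\theta$, so they are constants of the reduction.

## 4 Covers of Product Graphs

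Our starting point is the following known hardness result.

**Theorem 4.1 ([8] [7] [17])** *For every fixed $\gamma>0$, it is NP-hard to distinguish between the following cases for a simple graph with vertex set $V$.*

*(a) Some set of at least $(1-\gamma)|V|$ vertices induces a 4-colorable subgraph.*

*(b) Every independent set has at most $\gamma|V|$ vertices.*

This is the reduction of Dinur, Mossel, and Regev [8] combined with the 2-to-2 games theorem [7] [17]. A recent preprint [21] proves the stronger statement in which the whole graph is 3-colorable in case (a). Either version suffices here.

Fix $\theta$ and the objects of proposition 3.1. We apply theorem 4.1 with

$$\gamma=\frac{\theta}{m\,2^{m+Q+1}}, \tag{5}$$

and we put $\mathcal V=V^m$, $n=|\mathcal V|$, and $K=nQ$.

**Definition 4.1** *An ordered pair $(a,b)\in\mathcal V\times\mathcal V$ is a **link of type** $J\subset[m]$ if $a_i$ is adjacent to $b_i$ for $i\in J$ and $a_i=b_i$ for $i\notin J$. A **cover** assigns sets $X_a,Y_a\subset\mathbf Z_Q$ to each $a\in\mathcal V$ so that*

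$$w_J\in L(X_a,Y_b)\quad\text{for every link }(a,b)\text{ of type }J.$$

*Its **cost** is $\sum_a(|X_a|+|Y_a|)$.*

The type of a link is unique, since the graph has no loops. The links of empty type are the pairs $(a,a)$. The next lemma iterates a standard splitting of independent sets in products of graphs, used for example in [24].

**Lemma 4.1** *In case (b), a set $U\subset\mathcal V$ that contains no link of type $J$ has at most $|J|\gamma n$ elements.*

Proof: Write $J=\{i_1,\dots,i_p\}$ and $U_0=U$. Let $U_j$ consist of those $a\in U_{j-1}$ from which another element of $U_{j-1}$ is obtained by replacing $a_{i_j}$ with an adjacent vertex. If we fix all coordinates other than $i_j$, the elements of $U_{j-1}\setminus U_j$ form an independent set of the graph. Thus $|U_{j-1}\setminus U_j|\le\gamma n$.

Suppose that $a\in U_p$. We can change coordinate $i_p$ to reach $U_{p-1}$, then change coordinate $i_{p-1}$ to reach $U_{p-2}$, and so on. We arrive at some $b\in U$ such that $(a,b)$ is a link of type $J$. Hence $U_p$ is empty, and the bound follows by summing over $j$.

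□

We now use the fact that the number of possible sets $Y_a$ is bounded independently of the graph. Deriving a coloring from bounded linear algebraic data is an idea used for matrix completion in [16].

**Proposition 4.1** *In case (a) there is a cover of cost at most $4\theta K$. In case (b) every cover has cost greater than $K/2$.*

Proof: In case (a), fix a proper 4-coloring of the given vertices. If all coordinates of $a$ are colored, let $u\in[4]^m$ be their colors, and set $X_a=S_u$ and $Y_a=T_u$. For the remaining tuples, of which there are at most $m\gamma n\le\theta n$, set $X_a=Y_a=\mathbf Z_Q$.

If a link of type $J$ joins two fully colored tuples, their colors differ exactly on $J$, so property 1 of proposition 3.1 applies. For any other link, $L(X_a,Y_b)$ is the whole space. We have a cover, and its cost is at most $2\theta Qn+2Q\theta n=4\theta K$.

In case (b), take any cover. For $J\subset[m]$ and $Y\subset\mathbf Z_Q$, let

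$$U(J,Y)=\{a\in\mathcal V:\ Y_a=Y,\ \ w_J\notin L(X_a,Y)\}.$$

This set contains no link $(a,b)$ of type $J$, since such a link would give $w_J\in L(X_a,Y_b)=L(X_a,Y)$. By lemma 4.1 and (5), the union of all the sets $U(J,Y)$ has at most

$$2^{m+Q}m\gamma n=\theta n/2<n/2$$

elements. For every $a$ outside this union, all the $w_J$ lie in $L(X_a,Y_a)$, so $|X_a|+|Y_a|\ge Q$ by property 2. The cost thus exceeds $nQ/2=K/2$.

□

## 5 Embedding in a Cyclic Group

We next construct one signal whose sparse expansions correspond to covers. Each link receives its own Dirac comb. Links with the same first endpoint share their Diracs, and links with the same second endpoint share their exponentials.

### 5.1 From Covers to Expansions

Let $\rho\in(0,1]$. For theorem 2.1 only $\rho=1$ is needed. Choose primes $A$ and $B$ and a power of two $P$ such that

$$B\ge4K,\qquad A\ge BK/\rho,\qquad A\le BP<2A. \tag{6}$$

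Since $A>B>Q$ and these three numbers are odd, $A,B,P,Q$ are pairwise coprime. Set $N=ABPQ$ and identify $\mathbf Z_N$ with $\mathbf Z_A\times\mathbf Z_B\times\mathbf Z_P\times\mathbf Z_Q$. We number the elements of $\mathcal V$ from $0$ to $n-1$, so that $\mathcal V$ is a subset of both $\mathbf Z_A$ and $\mathbf Z_B$. Writing $J(a,b)$ for the type of a link, define

$$f_0=\sum_{\text{links }(a,b)}\delta_a\otimes e_b\otimes\mathbf 1\otimes w_{J(a,b)}. \tag{7}$$

**Lemma 5.1** *If there is a cover of cost $c$, then $f_0$ is a combination of at most $2Ac$ dictionary vectors.*

Proof: In each term of (7), expand $w_{J(a,b)}$ over the Diracs in $X_a$ and the exponentials in $Y_b$. For $t\in X_a$, the vector $\delta_a\otimes e_b\otimes\mathbf 1\otimes\delta_t$ is supported on $\{a\}\times\mathbf Z_B\times\mathbf Z_P\times\{t\}$, which does not depend on $b$. For $\omega\in Y_b$, the vector $\delta_a\otimes e_b\otimes\mathbf 1\otimes e_\omega$ has spectrum $\mathbf Z_A\times\{b\}\times\{0\}\times\{\omega\}$, which does not depend on $a$. The total number of dictionary vectors needed is at most

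$$BP\sum_a|X_a|+A\sum_b|Y_b|\le2Ac .$$

□

### 5.2 From Expansions to Covers

An arbitrary expansion might scatter its terms over the group instead of using whole blocks as in lemma 5.1. We control this with Tao's uncertainty principle.

**Theorem 5.1 ([22])** *If $p$ is prime, the sizes of the support and the spectrum of a non-zero function on $\mathbf Z_p$ add up to at least $p+1$.*

We apply it to one factor at a time, as in Meshulam's inequality for composite groups [19]. The factor $\mathbf Z_P$ lets us first pass to a slice in which the Diracs meet few values of the first coordinate. The set $F$ below is empty in the proof of theorem 2.1.

**Proposition 5.1** *Let $F\subset\mathbf Z_A\setminus\mathcal V$ have at most $(1-\rho)A$ elements. Suppose that a combination of at most $\rho AK/4$ dictionary vectors agrees with $f_0$ at all points whose first coordinate is outside $F$. Then there is a cover of cost at most $K/2$.*

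Proof: Let the combination contain $s_1$ Diracs and $s_2$ exponentials. Fix a value of the third coordinate that is taken by at most $s_1/P$ of these Diracs. Let $x$, $y$, and $f'$ be the restrictions to this slice of the Dirac part, the exponential part, and $f_0$. They are functions on $\mathbf Z_A\times\mathbf Z_B\times\mathbf Z_Q$, and

$$f'(a,\cdot,\cdot)=x(a,\cdot,\cdot)+y(a,\cdot,\cdot)\qquad(a\notin F). \tag{8}$$

By (6), the support of $x$ has at most $s_1/P\le BK/4$ points. An exponential restricts to a multiple of an exponential, so the spectrum of $y$ has at most $s_2$ points.

We first bound the frequency sets. Let $R$ be the union of $F$, $\mathcal V$, and the set of first coordinates of points in the support of $x$. Then

$$|R|\le(1-\rho)A+n+\frac{BK}4\le(1-\rho)A+\frac{BK}2\le A-\frac{\rho A}2 .$$

By (7) and (8), $y(a,\cdot,\cdot)=0$ for $a\notin R$. In the expansion

$$y=\sum_{b\in\mathbf Z_B}\ \sum_{\omega\in\mathbf Z_Q}y_{b,\omega}\otimes e_b\otimes e_\omega,$$

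each function $y_{b,\omega}$ on $\mathbf Z_A$ is therefore supported in $R$. If it is non-zero, theorem 5.1 shows that it contributes more than $\rho A/2$ points to the spectrum of $y$. Setting $Y_b=\{\omega:y_{b,\omega}\ne0\}$, we obtain

$$\sum_{b\in\mathbf Z_B}|Y_b|\le\frac{2s_2}{\rho A}\le\frac K2. \tag{9}$$

We next bound the time sets. For $a\in\mathcal V$ and $t\in\mathbf Z_Q$, let $x_{a,t}=x(a,\cdot,t)$, a function on $\mathbf Z_B$. By (7) and (8), its spectrum lies in $\mathcal V\cup\{b:Y_b\ne\emptyset\}$. By (9) and (6), this set has at most $n+K/2\le B/2$ elements. Theorem 5.1 shows that each non-zero $x_{a,t}$ has more than $B/2$ non-zero values. Setting $X_a=\{t:x_{a,t}\ne0\}$, we obtain

$$\sum_{a\in\mathcal V}|X_a|\le\frac{2s_1}{BP}\le\frac{2s_1}{\rho A}. \tag{10}$$

Finally, let $(a,b)$ be a link. Take the coefficient of $e_b$ in the second variable of (8). If $\hat x_{a,t}(b)$ denotes the coefficient of $e_b$ in $x_{a,t}$, the result is

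$$w_{J(a,b)}=\sum_{t\in X_a}\hat x_{a,t}(b)\,\delta_t+\sum_{\omega\in Y_b}y_{b,\omega}(a)\,e_\omega\ \in\ L(X_a,Y_b).$$

The sets $X_a,Y_a$ for $a\in\mathcal V$ thus form a cover. By (9) and (10), its cost is at most $2(s_1+s_2)/(\rho A)\le K/2$.

□

## 6 Finite Precision and Completion of the Proofs

The preceding sections concern exact expansions of a signal with algebraic entries. A standard norm estimate shows that the conclusions survive rounding to polynomially many bits.

### 6.1 Distance to a Span of Dictionary Vectors

**Lemma 6.1** *Let each entry of $g\in\mathbf C^N$ be a sum of at most $h$ $N$-th roots of unity, where $h\ge1$ is an integer. Let $L$ be a span of dictionary vectors. If $g\notin L$, then*

$$\operatorname{dist}(g,L)\ge\mu,\qquad\text{where }\mu=(Nh^2)^{-N^2}.$$

Proof: Choose a basis of $L$ from the dictionary. Let $\Delta_0$ be its Gram determinant, and let $\Delta>0$ be the Gram determinant after $g$ is added. Then $\operatorname{dist}(g,L)^2=\Delta/\Delta_0$.

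The number $\Delta$ is an algebraic integer in the $N$-th cyclotomic field. Automorphisms of this field commute with complex conjugation. Each conjugate of $\Delta$ is therefore the Gram determinant of at most $N$ vectors with entries of modulus at most $h$. By Hadamard's inequality, these conjugates and $\Delta_0$ are all at most $(Nh^2)^N$.

There are at most $N$ conjugates, and their product is a positive integer. Hence $\Delta\ge(Nh^2)^{-N(N-1)}$, so $\Delta/\Delta_0\ge\mu\ge\mu^2$.

□

### 6.2 The Reduction

We carry out the two reductions together. Fix rational numbers $\theta\in(0,1)$ and $\rho\in(0,1]$ and an integer $\ell\ge1$, to be specified below. Start from a graph as in theorem 4.1, with $\gamma$ given by (5). Taking disjoint copies of the graph preserves cases (a) and (b), so we may assume that $K$ exceeds any given constant.

Let $B$ be the least prime that is at least $4K$, and let $A$ be the least prime that is at least $BK^\ell/\rho$. Let $P$ be the power of two determined by (6). By Bertrand's postulate,

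$$A=\Theta(K^{\ell+1}),\qquad A^2Q\le N<2A^2Q. \tag{11}$$

These numbers are polynomial in $|V|$ and can be found by direct search.

Choose $F\subset\mathbf Z_A\setminus\mathcal V$ with $\lfloor(1-\rho)A\rfloor$ elements, which is possible because $n\le\rho A$. Let $f_1,\dots,f_r$ be the Diracs whose first coordinate lies in $F$, so that $r=|F|N/A$. By (7) and property 3 of proposition 3.1, lemma 6.1 applies to each of $f_0,\dots,f_r$ with a common integer $h=O(n)$. Each of these vectors has norm at most $Nh$. Put

$$\Lambda=\frac{4Nh}{\mu},\qquad f^*=\sum_{j=0}^r\Lambda^jf_j,\qquad M=r+\lfloor8\theta AK\rfloor,\qquad M'=r+\frac{\rho AK}4 .$$

When $\rho=1$ we simply have $r=0$ and $f^*=f_0$.

In case (a), proposition 4.1 and lemma 5.1 give $\sigma_M(f^*)=0$.

In case (b), let $L$ be spanned by at most $M'$ dictionary vectors. Suppose that $L$ contains all of $f_0,\dots,f_r$. We can then extend the independent vectors $f_1,\dots,f_r$ to a basis of $L$ by adding at most $\rho AK/4$ dictionary vectors. A combination of the added vectors agrees with $f_0$ wherever the first coordinate is outside $F$. Proposition 5.1 now gives a cover of cost at most $K/2$, contrary to proposition 4.1.

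There is thus a largest index $j$ with $f_j\notin L$. By lemma 6.1,

$$\operatorname{dist}(f^*,L)\ge\Lambda^j\mu-Nh\sum_{0\le i<j}\Lambda^i\ge\Lambda^j\Big(\mu-\frac{2Nh}{\Lambda}\Big)\ge\frac\mu2 .$$

Hence $\sigma_{M'}(f^*)\ge\mu/2$.

Set $\epsilon=2^{-N^k}\mu/8$, and compute a signal $f$ with rational real and imaginary parts such that $\|f-f^*\|<\epsilon$. This takes polynomial time, since $\log\Lambda^r$ and $\log(1/\epsilon)$ are polynomial in $N$. Replacing $f^*$ by $f$ changes every approximation error by less than $\epsilon$. We conclude that

$$\sigma_M(f)<\epsilon\ \text{ in case (a)},\qquad\sigma_{M'}(f)>\frac\mu2-\epsilon>2^{N^k}\epsilon\ \text{ in case (b)}. \tag{12}$$

Proof of theorem 2.1: Take $\rho=1$, $\theta=1/(32C)$, and $\ell\ge1/(2\eta)$. Then $r=0$ and $CM\le AK/4=M'$. Since $K^\ell\le A$ and $A^2\le N$, we also have

$$M\le AK\le A^{1+1/\ell}\le N^{1/2+\eta}.$$

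The result follows from (12) and theorem 4.1.

□

Proof of theorem 2.2: Choose a rational $\alpha$ with $\alpha_1<\alpha<\alpha_2$, and take $\rho=1-\alpha$, $\theta=\rho/64$, and $\ell=1$. By (11), $N=\Theta(K^4)$ and $AK=\Theta(N^{3/4})$. As $K$ grows, $M/N$ tends to $\alpha$, while

$$M'-M\ge\rho AK/8=\Theta(N^{3/4}).$$

For sufficiently large $K$ we therefore have $\alpha_1N\le M\le\alpha_2N$ and $M+N^{2/3}\le M'$. The result again follows from (12) and theorem 4.1.

□

## 7 Conclusion

Hardness of approximation for sparse expansions does not require a specially designed dictionary. With Diracs and exponentials alone, and with $M\le N^{1/2+\eta}$, it is NP-hard to come within an exponential factor of the optimal $M$-term error using any constant multiple of $M$ terms. Unless P = NP, this limits every polynomial time pursuit or relaxation just beyond the range in which orthogonal matching pursuit is known to succeed.

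The proof treats all $2^Q$ frequency supports as colors, so we obtain arbitrary constant factors but no factor that grows like a power of $N$. It also relies on an exact uncertainty principle for two prime factors of $N$. We have not determined whether theorem 2.1 holds when $N$ is a prime or a power of two, or when the tolerance is only polynomially small.
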